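# The Price of Linearity in Robust Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random design regression $Y_i=f(X_i)+\xi_i$ with $|f|\le M$. The errors have unknown, possibly different laws, and we assume only that on average they give mass $c$ to $[-\gamma,\gamma]$. We construct a data-driven transformation of the responses that turns this model into a regression with bounded centred errors. The regression function is preserved if the noise is symmetric, and is preserved up to an additive constant otherwise. No smoothness is needed, so guarantees for bounded noise transfer for every function class. For $M=\gamma$, the noise level after the transformation is at most of order $\gamma c^{-1}\ln^{5/2}(e/c)\ln n$. We prove that no randomization achieves a smaller order than $\gamma c^{-1}\ln n$, even when $c$ is a small negative power of $n$. For fixed $c$, the price of linearity is therefore exactly of order $\ln n$. The logarithm disappears for Hölder continuous functions. We also show that the minimax rate for estimating $\int f$ is $\ln n/(\sqrt n\,\ln\ln n)$. The main tool is a Bernstein inequality for polynomials weighted by an arbitrary characteristic function.

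**Key words:** Bernstein inequality, comparison of experiments, heteroscedastic noise, nonparametric regression, oblivious outliers, robust estimation.

**AMS subject classification:** Primary 62G08; secondary 62B15, 62G35, 41A17.

## 1 Introduction

We observe $n=2N$ pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$
The design points are i.i.d. with law $\mu$ on an arbitrary measurable space, and $f$ is measurable with $\|f\|_\infty\le M$. The errors are independent of each other and of the design, and their laws are unknown. We say that the noise belongs to $\mathcal N(\gamma,c)$ if
$$\frac1n\sum_{i=1}^n\mathbb P(|\xi_i|\le\gamma)\ge c .$$
Degenerate laws are allowed, so deterministic sequences of outliers are covered. The noise is *symmetric* if each $\xi_i$ has the law of $-\xi_i$. The numbers $M$ and $\gamma$ are known.

**Motivation.** Chichignoud [2011] considered (1.1) with uniform design and symmetric unimodal errors. His noise classes are contained in $\mathcal N(\gamma,c)$, with $\gamma$ the bound on the derivative of his contrast. He obtained pointwise adaptation over isotropic Hölder classes by applying Lepski's method to local M-estimators.

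He also identified the obstacle to going further. The selection rules for anisotropic and structural adaptation (Kerkyacharian, Lepski and Picard [2001], Goldenshluger and Lepski [2009]) need linear estimators, and robust estimators are not linear. Chichignoud and Lederer [2014] and Chichignoud and Loustau [2015] later treated anisotropy for locally constant fits.

We ask whether this obstacle can be removed for all problems at once, and at what cost. Clipping the responses does not remove it. For a fixed bounded score $\psi$, the mean $\mathbb E\psi(f(x)+\xi)$ is in general a nonlinear function of $f(x)$ that depends on the noise law. When $f$ is rough, that law cannot be recovered from the data.

**The price of linearity.** Let $\mathcal L(f,\sigma)$ be the set of laws of pairs $(X,Z)$ such that
$$X\sim\mu,\qquad \mathbb E(Z\mid X)=f(X),\qquad \mathbb EZ^2\le\sigma^2 .$$
Linear estimators have their usual bias under these laws. Take $\mu$ uniform on $[0,1]^d$. Let $\sigma_n^*$ be the infimum of the numbers $\sigma$ for which some Markov kernel has the following property. For every $f$ bounded by $M$ and every symmetric noise in $\mathcal N(\gamma,c)$, the kernel maps the data to $N$ pairs whose law is within total variation $1/2$ of $B^{\otimes N}$, for some $B\in\mathcal L(f,\sigma)$.

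Theorems 1 and 2 show that, for $M=\gamma$, large $n$ and $n^{-a}\le c\le1/2$,
$$\frac1C\,\frac{\gamma\ln n}{c}\ \le\ \sigma_n^*\ \le\ C\,\frac{\gamma\ln n}{c}\,\ln^{5/2}(e/c), \tag{1.2}$$
where $a,C>0$ are absolute constants. The upper bound is attained by an explicit kernel with two-valued output. The lower bound applies to all kernels and all laws in $\mathcal L(f,\sigma)$. For smaller $M$, the factor $\ln n$ becomes $\ln n/\ln(2+\gamma/M)$. A crude pilot estimator therefore reduces it to a constant.

**Earlier reductions.** The closest work is that of Cai and Zhou [2009], following Brown, Cai and Zhou [2008]. They take medians over bins in order to apply Gaussian procedures. Their equivalence theorem concerns a regular design on $[0,1]$, i.i.d. errors with a regular density, and Hölder exponents above $3/4$. It preserves asymptotic constants. Our reduction loses constants and needs a random design, but it puts no condition on smoothness, dimension or the shape of the noise.

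For known noise, Grama and Nussbaum [2002] prove asymptotic equivalence on smooth classes, and Lou, Bresler and Pananjady [2024] give reductions from particular location families. Tajdini, Lee, Scarlett and Jamieson [2026] reduce linear regression with infinite variance to the finite variance case, under a moment condition.

With a proportion $c$ of inliers, errors proportional to $1/c$ are known in linear regression (d'Orsi, Novikov and Steurer [2021]). Diakonikolas, Karmalkar, Park and Tzamos [2023] estimate the difference of two means under such noise. They allow unbounded signals of finite variance, and their sample size is exponential in the inverse accuracy.

**A weighted Bernstein inequality.** We look for a bounded score whose first derivative averages to one over the observed responses, and whose derivatives of orders $2,\dots,K$ average to zero. These conditions resemble the higher order orthogonality of Mackey, Syrgkanis and Zadik [2018]. They can be imposed on the responses, rather than on the unobserved errors, because deconvolution by the law of $f(X)$ changes a linear function only by a constant.

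The difficulty is to bound such a score. By duality, we need an inequality between $|P'(0)|$ and a norm of $P\varphi$, where $P$ is a polynomial and $\varphi$ a characteristic function. When $c$ is small, $\varphi$ can vanish on most of its domain. We use $\varphi$ itself as a charge. Since $\varphi$ is positive definite, its logarithmic potential is extremal at the origin and serves as a barrier. The argument is modelled on the Bernstein–Walsh lemma with an external field (Saff and Totik [1997]) and on Bernstein inequalities for general compact sets (Baran [1992], Totik [2001]).

**Perspectives.**

- We do not know whether a power of $\ln(e/c)$ is needed in (1.2).
- We have not sought sharp constants.
- The proofs use the independence of noise and design. They do not cover heavy-tailed errors whose law depends on $X_i$.

Section 2 constructs the transformation, Section 3 gives the reduction, and Section 4 gives the lower bounds. Section 5 treats Hölder functions. The proofs are in Section 6, and those of the lemmas are in the Appendix.

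## 2 A Linearizing Transformation

**Construction.** Put
$$s=2\gamma+4M,\qquad R=\frac{s}{2M}=2+\frac\gamma M,\qquad K=\Big\lceil\frac{\ln n}{\ln R}\Big\rceil,\qquad \ell(c)=\frac{\ln^{5/2}(e/c)}{c}.$$
Let $\varrho_K$ be the probability measure on $[-1,1]$ with density proportional to
$$\Big[\,|t|\,(1+K|t|)\,\ln^2\big(e+1/(K|t|)\big)\Big]^{-1}.$$
The integral of this function is bounded by an absolute constant. We write $\|\cdot\|_\varrho$ for the norm of $L^2(\varrho_K)$.

Group the observations in consecutive pairs. In pair $j$, a fair coin decides which observation is called $(X_j',Y_j')$ and which $(X''_j,Y''_j)$. Their errors are $\xi_j'$ and $\xi_j''$. The construction has two versions.

- For general noise, put $\hat\chi(t)=N^{-1}\sum_je^{itY'_j/s}$ and $f^\circ=f-\int f\,d\mu$.
- For symmetric noise, put $\hat\chi(t)=N^{-1}\sum_j\cos(tY'_j/s)$ and $f^\circ=f$.

The matrix $\Gamma=\big(\int t^{k+l}|\hat\chi|^2d\varrho_K\big)_{1\le k,l\le K}$ is positive definite, since $\hat\chi$ is continuous and $\hat\chi(0)=1$. Define
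$$w(t)=-is\,\overline{\hat\chi(t)}\sum_{k=1}^K(\Gamma^{-1})_{1k}t^k,\qquad
\hat\psi(y)=\operatorname{Re}\int w(t)\big(e^{ity/s}-\hat\chi(t)\big)\,\varrho_K(dt),$$
and $\hat A=2\|w\|_\varrho=2s\,(\Gamma^{-1})_{11}^{1/2}$. Then $\|\hat\psi\|_\infty\le\hat A$ and
$$\int w(t)\hat\chi(t)\,t^k\varrho_K(dt)=-is\,\mathbb I_{k=1},\qquad k=1,\dots,K. \tag{2.1}$$
Taking $k=1$ shows that $\hat A\ge2s$.

**Two inequalities.** The first one controls the size of $\hat\psi$.

**Proposition 1.** *Let $\varphi$ be the characteristic function of a probability measure that gives mass at least $c>0$ to $[-1,1]$. For every integer $K\ge1$ and every polynomial $P$ of degree at most $K$ with $P(0)=0$,*
$$|P'(0)|\le C\,K\,\ell(c)\,\|P\varphi\|_\varrho ,$$
*where $C$ is an absolute constant.*

The second says that $\hat\psi$ linearizes the model uniformly in $x$, with an error of order $\hat A/\sqrt n$.

**Proposition 2.** *There is a random variable $\Delta\ge0$, with $\mathbb E(N\Delta^2)^k\le(16k)^k$ for all integers $k\ge1$, such that*
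$$\sup_x\Big|\frac1N\sum_{j=1}^N\hat\psi\big(f(x)+\xi''_j\big)-f^\circ(x)\Big|\le\frac52\,\hat A\,\Big(\Delta+\frac1n\Big). \tag{2.2}$$
*If the noise belongs to $\mathcal N(\gamma,c)$, then $\mathbb P(\hat A>A_0)\le e^{-cn/16}$, where $A_0=C_1sK\ell(c)$ and $C_1$ is absolute.*

**Remark 1.** Neither the construction nor (2.2) involves $c$, and $\hat A$ is observable. By comparison, the threshold in Chichignoud [2011] requires the value of $c$.

## 3 Reduction to Bounded Noise

**Preliminaries.** For $A\ge\|f\|_\infty$, let $B_{f,A}$ be the law of $(X,Z)$ with $X\sim\mu$, $Z\in\{-A,A\}$ and $\mathbb E(Z\mid X)=f(X)$. It belongs to $\mathcal L(f,A)$.

To *round* a number $u\in[-A,A]$ means to draw a variable in $\{-A,A\}$ with mean $u$. Fix $\lambda\ge51$ and put $A=\lambda A_0$. If $\hat A\le A_0$, round the numbers $\hat\psi(Y''_j)$ independently to obtain $Z_j$, and output the pairs $(X''_j,Z_j)$ in uniformly random order. Otherwise output arbitrary pairs. Let $\mathbb P^{\rm out}$ be the law of the output.

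**Main result.**

**Theorem 1.** *For every design law, every $f$ with $\|f\|_\infty\le M$ and every noise in $\mathcal N(\gamma,c)$ (symmetric, if the symmetric version is used),*
$$\mathrm{TV}\big(\mathbb P^{\rm out},B_{f^\circ,A}^{\otimes N}\big)\le\frac{26}{\lambda}+e^{-cn/16}.$$
*Moreover, for every measurable function $W$ of the output with values in $[0,1]$,*
$$\int W\,d\mathbb P^{\rm out}\le\Big(2\int W^2\,dB_{f^\circ,A}^{\otimes N}\Big)^{1/2}+e^{-cn/16}. \tag{3.1}$$

**Remark 2.** In (3.1), $W$ may be any rescaled bounded loss of any estimator, or the indicator of a deviation event. Thus risk bounds and exponential inequalities proved for bounded centred errors carry over to (1.1). For $M\asymp\gamma$ and $c=n^{-\alpha}$ with $\alpha<1/2$, the ratio $A/(\gamma\sqrt n)$ still tends to zero polynomially.

## 4 Lower Bounds

In this section $\mu$ is uniform on $[0,1]^d$.

**Theorem 2.** *For every $\tau\in(0,1)$ there is a constant $C_*$, depending only on $\tau$, with the following property. Let $c\le1/2$ and $K\ge C_*\ln(1/c)$. Suppose that a Markov kernel maps the data to $N$ pairs. Suppose also that, for every $f$ with $\|f\|_\infty\le M$ and every i.i.d. noise in $\mathcal N(\gamma,c)$ with a smooth symmetric density, the law of these pairs is within total variation $1-\tau$ of $B^{\otimes N}$ for some $B\in\mathcal L(f,\sigma)$. Then*
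$$\sigma\ge\frac{\gamma K}{C_*\,c}.$$
*If the hypothesis holds only for those densities that are also unimodal, then $\sigma\ge\gamma K/C_*$.*

Theorems 1 and 2 imply (1.2). For fixed $c\le 1/2$, $M\le\gamma$ and large $K$, they give $\sigma_n^*\asymp\gamma\ln n/\ln(2+\gamma/M)$. This remains true within the noise class that Chichignoud [2011] uses for the Huber contrast.

A loss of nearly this size occurs in an elementary estimation problem, whose rate under bounded centred noise is $n^{-1/2}$.

**Theorem 3.** *Fix $M,\gamma>0$ and $c\in(0,1/2]$. As $n\to\infty$,*
$$\inf_{\hat\theta}\ \sup\ \mathbb E\Big|\hat\theta-\int f\,d\mu\Big|\asymp\frac{\ln n}{\sqrt n\,\ln\ln n},$$
*where the supremum is over $\|f\|_\infty\le M$ and all symmetric noises in $\mathcal N(\gamma,c)$. The lower bound already holds for one known symmetric unimodal density, depending on $n$.*

## 5 Application: Hölder Functions

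Let $\mu$ be uniform on $[0,1]^d$, let the noise be symmetric and in $\mathcal N(\gamma,c)$, and let $4$ divide $n$. Fix $\gamma,c,M$ and $\beta_0\in(0,1]$.

**Corollary 1.** *There are a constant $A=A(\beta_0,d,\gamma,c,M)$ and a Markov kernel producing $n/4$ pairs with the following property. For every $L>0$ and all sufficiently large $n$, uniformly over the noise and over functions bounded by $M$ with $|f(x)-f(y)|\le L\|x-y\|^{\beta_0}$,*
$$\int W\,d\mathbb P^{\rm out}\le\Big(2\int W^2\,dB_{f,A}^{\otimes n/4}\Big)^{1/2}+\exp(-n^{1/5}),\qquad 0\le W\le1 .$$

Here $A$ does not grow with $n$, so rates transfer without loss. As an illustration, we return to the anisotropic question of Chichignoud [2011].

Fix $b\ge1$. For $\beta\in[\beta_0,b]^d$, let $\mathbb H(\beta,L,M)$ consist of the functions bounded by $M$ that satisfy the following in each coordinate $j$. The derivatives of orders $1,\dots,k_j=\lceil\beta_j\rceil-1$ are bounded by $L$, and the derivative of order $k_j$ is $(\beta_j-k_j)$-Hölder with constant $L$. Put $1/\bar\beta=\sum_j1/\beta_j$.

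**Corollary 2.** *Let $x_0\in(0,1)^d$ and $r\ge1$. There is an estimator, not depending on $(\beta,L)$, such that for all $\beta\in[\beta_0,b]^d$ and $L>0$, uniformly over the noise,*
$$\sup_{f\in\mathbb H(\beta,L,M)}\mathbb E|\hat f(x_0)-f(x_0)|^r=O\Big((\ln n/n)^{r\bar\beta/(2\bar\beta+1)}\Big).$$

## 6 Proofs of Main Results

### 6.1 Proof of Proposition 1

**The potential.** Let $\xi$ have characteristic function $\varphi$. Let $\eta$ be the sum of $\xi$ and an independent variable with characteristic function $(1-|t|)_+$. Then $\eta$ has a density, and
$$\varphi_1(t):=\mathbb E\cos(t\eta)=(1-|t|)_+\operatorname{Re}\varphi(t),\qquad
I:=\int\varphi_1=\mathbb E\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^2\ge0.9\,c .$$
Define
$$U(x+iy)=\mathbb E\,\frac{1-e^{-|y\eta|}\cos(x\eta)}{|\eta|}.$$
This function is Lipschitz, $U\ge0$ and $U(0)=0$. It is harmonic in the upper and lower half-planes, and $C^1$ up to the real axis from each side. The jump of $\partial_yU$ across the axis is $2\varphi_1$.

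It follows that $U(z)-\pi^{-1}\int\ln|z-t|\,\varphi_1(t)\,dt$ is harmonic in the plane. It is bounded below by $-C\ln(2+|z|)$, so it is constant. Hence $U$ is harmonic off $[-1,1]$, and $U(z)=(I/\pi)\ln|z|+O(1)$ at infinity.

**The maximum principle.** We may assume $P\neq0$. Put
$$\Lambda=2\pi K/I\le7K/c,\qquad F(z)=P(z)/z,\qquad v=|F|\,e^{-\Lambda U}.$$
Let $v^*=v(t_0)$ be the maximum of $v$ on $[-1,1]$. Then $|P'(0)|=v(0)\le v^*$.

Let $G(z)=\ln|z+\sqrt{z^2-1}|$ be the Green function of $\mathbb C\setminus[-1,1]$. Its level curves are ellipses with minor semi-axis $\sinh G$, so $G(x+iy)\ge\operatorname{arsinh}|y|$. The function $\ln v+KG$ is subharmonic off $[-1,1]$. It tends to $-\infty$ at infinity, because $\deg F<K$ and $\Lambda I/\pi=2K$. Therefore $v\le v^*e^{-KG}$ everywhere.

On $[0,1]$ we have $\operatorname{arsinh}u\ge0.88u$ and $e^{-0.88u}\le1-0.58u$. So the mean of $v$ on the circle $|z-t_0|=1/K$ is at most $(1-1.16/\pi)v^*\le2v^*/3$.

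**A local bound.** The function $v$ is subharmonic in each half-plane, and the jump of $\partial_y U$ contributes $-2\Lambda\varphi_1v$ on the axis. Thus its distributional Laplacian is at least the measure $-2\Lambda\varphi_1(t)v(t)\,dt$. To justify this at the zeros of $F$, replace $|F|$ by $(|F|^2+\epsilon)^{1/2}$, whose logarithm is smooth and subharmonic, and let $\epsilon\to0$.

Put $k(t)=\ln^+\big(1/(K|t-t_0|)\big)$. The Poisson–Jensen formula in the disc $|z-t_0|\le1/K$ gives
$$v^*\le\frac23v^*+\frac\Lambda\pi\int k\,|\varphi_1|\,v\,dt,\qquad\text{hence}\qquad
v^*\le\frac{7K}c\int_{-1}^1k\,|\varphi|\,v\,dt. \tag{6.1}$$

Let $\delta=(c/56)^2$. The integral of $k$ over $|t|\le\delta/K$ is at most $2\delta\ln(e/\delta)/K\le4\sqrt\delta/K$. This interval therefore contributes at most $v^*/2$ to the last expression in (6.1). Elsewhere we use $U\ge0$, which gives $v(t)\le|P(t)/t|$. So
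$$v^*\le\frac{14K}{c}\int_{\delta/K<|t|\le1}k(t)\,|P(t)\varphi(t)|\,\frac{dt}{|t|}.$$
By the Cauchy–Schwarz inequality and the substitution $u=Kt$, the square of this integral is at most
$$C\|P\varphi\|_\varrho^2\int_{|u|>\delta}\Big(\ln^+\frac1{|u-Kt_0|}\Big)^2\Big(1+\frac1{|u|}\Big)\ln^2\Big(e+\frac1{|u|}\Big)du .$$
The region $|u-Kt_0|\le\delta$ contributes $O(\ln^4(1/\delta))$ to the last integral. The region $\delta<|u-Kt_0|\le1$ contributes $O(\ln^5(1/\delta))$. This proves the proposition. ∎

### 6.2 Proof of Proposition 2

Put $m(t)=\int e^{itf/s}d\mu$ in the general version and $m(t)=\int\cos(tf/s)\,d\mu$ in the symmetric version. Let
$$\varphi_2(t)=N^{-1}\sum_je^{it\xi''_j/s},\qquad \Delta=\|\hat\chi-m\varphi_2\|_\varrho.$$
The errors $\xi'_j$ and $\xi''_j$ have the same law. Hence, in both versions, $\hat\chi-m\varphi_2$ is an average of $N$ independent centred elements of $L^2(\varrho_K)$ of norm at most $2$. Symmetrization and Khintchine's inequality give
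$$\mathbb E(N\Delta)^{2k}\le4^k(2k-1)!!\,(4N)^k\le(16kN)^k .$$

Fix $x$ and put $F_x(t)=e^{itf(x)/s}/m(t)$. For complex $|t|\le R$ we have $|m(t)-1|\le e^{1/2}-1$, so $F_x$ is analytic there and $|F_x|\le5$. Also $F_x(0)=1$ and $-isF_x'(0)=f^\circ(x)$. By the definition of $\hat\psi$,
$$\frac1N\sum_j\hat\psi\big(f(x)+\xi''_j\big)=\operatorname{Re}\int w\hat\chi\,(F_x-1)\,d\varrho_K+\operatorname{Re}\int wF_x\,(m\varphi_2-\hat\chi)\,d\varrho_K .$$
The second term is at most $5\|w\|_\varrho\Delta$ in absolute value. In the first, (2.1) shows that the Taylor terms of degrees $1,\dots,K$ contribute exactly $f^\circ(x)$. By Cauchy's estimates, the remainder on $[-1,1]$ is at most $5\sum_{k>K}R^{-k}\le5/n$. This proves (2.2).

Finally, the number of indices with $|\xi'_j|\le\gamma$ is a sum of independent indicators, with mean at least $cN$. By Chernoff's bound, it is at least $cN/2$ with probability at least $1-e^{-cn/16}$. On that event, $\hat\chi$ is the characteristic function of a measure that gives mass at least $c/2$ to $[-1,1]$.

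The polynomial $P=\sum_k(\Gamma^{-1})_{1k}t^k$ satisfies $P'(0)=\|P\hat\chi\|_\varrho^2=(\Gamma^{-1})_{11}$. Proposition 1 gives $(\Gamma^{-1})_{11}^{1/2}\le CK\ell(c/2)$, and so $\hat A\le A_0$. ∎

### 6.3 Proof of Theorem 1

**Auxiliary lemma.** The rounded responses have the right mean only on average over $j$. The next lemma shows that a random order compensates for this. Its proof adapts the Gaussian method of Han and Niles-Weed [2024].

**Lemma 1.** *Let $B$ be a probability measure, and let $(1+u_j)B$, $j\le N$, be probability measures with $u_j\in L^2(B)$. Draw one point independently from each, and let $\mathbb Q$ be the law of these points in uniformly random order. Put $v_0=N^{-1}\sum_j\|u_j\|^2$ and $v_1=N^{-1}\|\sum_ju_j\|^2$. Then*
$$\chi^2(\mathbb Q\,\|\,B^{\otimes N})\le\sum_{k=1}^N\big[e^2(v_0+v_1/k)\big]^k .$$

**Proof of the theorem.** Condition on the coins, the errors and the points $X'_j$, and suppose that $\hat A\le A_0$. The pairs $(X''_j,Z_j)$ are then independent, with laws $B_{f_j,A}$, where $f_j=\hat\psi(f+\xi''_j)$. Apply Lemma 1 with $B=B_{f^\circ,A}$. A direct calculation gives
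$$\|u_j\|^2=\int\frac{(f_j-f^\circ)^2}{A^2-(f^\circ)^2}\,d\mu,\qquad
v_1=N\int\frac{(N^{-1}\sum_jf_j-f^\circ)^2}{A^2-(f^\circ)^2}\,d\mu .$$
We have $|f_j|\le A_0$ and $|f^\circ|\le2M\le A_0/2$. Together with (2.2), this gives
$$v_0\le\frac{3}{\lambda^{2}},\qquad v_1\le\frac{25}{3\lambda^2}N\Big(\Delta+\frac1n\Big)^2 .$$
The $L^k$ norm of $N(\Delta+1/n)^2$ is at most $(4\sqrt k+1/2)^2\le81k/4$. By Minkowski's inequality, the conditional divergence $\chi^2$ therefore satisfies
$$\mathbb E\big[\chi^2\,\mathbb I_{\hat A\le A_0}\big]\le\sum_{k\ge1}\big(172e^2/\lambda^2\big)^k\le(51/\lambda)^2\le1 .$$
Conditionally, the total variation distance is at most $\frac12\sqrt{\chi^2}$, and the mean of $W$ is at most $\big((1+\chi^2)\int W^2dB^{\otimes N}\big)^{1/2}$. Taking expectations and adding $\mathbb P(\hat A>A_0)$ proves both assertions. ∎

### 6.4 Proof of Theorem 2

**Notations.** By scaling, we take $\gamma=1$. For $M_0>0$, define
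$$Vu(y)=u(y)-\frac{u(y-M_0)+u(y+M_0)}2,\qquad Du(y)=\frac{u(y-M_0)-u(y+M_0)}{2M_0}.$$
Let $\pi_\varepsilon=(1-\varepsilon)\delta_0+\frac\varepsilon2(\delta_{M_0}+\delta_{-M_0})$, so that $\pi_\varepsilon*u=u-\varepsilon Vu$. We write $p_T$ for the Cauchy law of scale $T$, and $\|\nu\|$ for the total mass of $|\nu|$.

**Auxiliary lemmas.** The first lemma gives a density with many decompositions into signal and noise.

**Lemma 2.** *There are an even density $q$, with $q(y)\asymp(1+y^2)^{-1}$, and an absolute constant $C_0\ge1$ such that:*

1. *$|q^{(k)}|\le C_0^kq$ for all $k\ge0$.*
2. *If $h:=C_0M_0\le1/2$, then $|V^kDq|\le C_0h^{2k}q$ for all $k\ge0$.*
3. *If $h\le1/2$ and $\varepsilon\in[0,1]$, then $g_\varepsilon=\sum_{k\ge0}\varepsilon^kV^kq$ is a smooth symmetric unimodal density. It gives mass at least $3/4$ to $[-1,1]$, and $\pi_\varepsilon*g_\varepsilon=q$.*

**Lemma 3.** *Put $\kappa_0=1/(2eC_0)$. For an integer $m\ge1$, let $H_m=\frac23\delta_0+\frac13p_{\kappa_0m}$. For every $a\in(0,\kappa_0]$ there is an odd signed measure $\nu$ on $\{ja:|j|\le m\}$ with*
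$$\int y\,d\nu=\frac{\kappa_0m}2,\qquad\|\nu\|\le a^{-2m},\qquad|\nu*q*H_m|\le C_2\,q*H_m ,$$
*where $C_2$ is absolute.*

**Lemma 4.** *If a polynomial of degree at most $k$ is bounded by one on a subset of $[-1,1]$ of measure $\eta>0$, then the absolute values of its coefficients sum to at most $(4e/\eta)^k$.*

**Proof of the theorem.** Let $\kappa\in(0,\kappa_0]$ be a constant depending on $\tau$, to be fixed in Step 2. Until then, constants may depend on $\tau$ but not on $\kappa$. Put $M_0=\min(M,\kappa)$ and $h=C_0M_0$. Let $J$ be the largest integer with $h^{2J+1}\ge n^{-1/2}$. We check in Step 3 that $J\ge1$.

Let $H$ be a symmetric probability measure such that the hypothesis of the theorem applies to all the densities $g_\varepsilon*H$. Put $Q=q*H$. Steps 1 and 2 prove the following claim.

*If $\nu$ is an odd measure on $M_0\mathbb Z\cap[-\kappa J,\kappa J]$ with $\|\nu\|\le2^J$ and $|\nu*Q|\le C_2Q$, then*
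$$\int y\,d\nu\le C\sigma. \tag{6.2}$$

*Step 1: one output must serve many decompositions.* Cut the cube into cells of equal volume. In this step, $o(1)$ refers to the limit in which the number of cells tends to infinity with $n$ fixed. It is uniform in $\varepsilon\in[1/2,1]$.

Let $f$ be constant on each cell, with independent values of law $\pi_\varepsilon$, and let the noise have density $g_\varepsilon*H$. Denote the output by $(X_j^*,Z_j)_{j\le N}$. Put
$$T=N^{-1}\sum_jZ_jf(X_j^*),\qquad L=\sqrt{12/\tau}.$$
Let $\Omega$ be the event that the $X_j^*$ lie in distinct cells and $N^{-1}\sum_jZ_j^2\le L^2\sigma^2$.

We have $\int f^2d\mu\to\varepsilon M_0^2$ in probability. Apply the inequalities of Markov and Chebyshev under $B^{\otimes N}$, and then the hypothesis on total variation. This gives
$$\mathbb P\big(\Omega,\ |T-\varepsilon M_0^2|\le2L\sigma M_0/\sqrt N\big)\ge\tau-2L^{-2}-o(1). \tag{6.3}$$

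Now condition on the input points lying in distinct cells, which changes probabilities by $o(1)$. The responses become i.i.d. with density $Q$ and independent of the design. Hence the joint law $\mathbb P_*$ of input and output does not depend on $\varepsilon$.

Given input and output, the cell values are independent. The value on the cell of $X_i$ has mean $\varepsilon M_0^2\,D(g_\varepsilon*H)(Y_i)/Q(Y_i)$, and the other values have mean zero. On $\Omega$, put $W_i=Z_j$ if $X_j^*$ lies in the cell of $X_i$, and $W_i=0$ if there is no such $j$. The conditional mean of $T$ is then $\varepsilon M_0^2\Phi(\varepsilon)$, where
$$\Phi(\varepsilon)=\sum_{k\ge0}a_k\varepsilon^k,\qquad a_k=\frac1N\sum_{i=1}^nW_i\frac{V^kDQ(Y_i)}{Q(Y_i)},\qquad|a_k|\le C_0L\sigma h^{2k}.$$
The last bound follows from Lemma 2. The conditional variance of $T$ is at most $L^2\sigma^2M_0^2/N$.

By Chebyshev's inequality and (6.3), once there are enough cells,
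$$\mathbb P_*\Big(\Omega,\ |\Phi(\varepsilon)-1|\le\frac{2(2L+L^2)\sigma}{M_0\sqrt N}\Big)\ge\frac\tau2\qquad\text{for all }\varepsilon\in[1/2,1].$$
By the choice of $J$, the bound inside this probability is at most $C\sigma h^{2J}$. By Fubini's theorem, there is a realization in $\Omega$ for which $|\Phi-1|\le C\sigma h^{2J}$ on a set of $\varepsilon$ of measure at least $\tau/4$. Fix it.

The terms of $\Phi$ of degree at least $J$ also sum to at most $C\sigma h^{2J}$. Lemma 4 therefore gives
$$\sum_{k<J}|a_k-\mathbb I_{k=0}|\le\sigma\,C_3^J\,h^{2J}. \tag{6.4}$$

*Step 2: extrapolation.* We use the expansion of the Chebyshev polynomials of the second kind,
$$\frac{\sin l\alpha}{l\sin\alpha}=\sum_{k=0}^{l-1}(-2)^k\,\frac{\prod_{j=1}^k(l^2-j^2)}{(2k+1)!}\,(1-\cos\alpha)^k .$$
In Fourier terms, it expresses the operator $u\mapsto[u(\cdot-lM_0)-u(\cdot+lM_0)]/(2lM_0)$ as a combination of the operators $V^kD$ with the same coefficients. For $l\le\kappa J/M_0$, the $k$th coefficient is at most $(2l^2)^k/(2k)!\le e^J(2\kappa/M_0)^{2k}$ in absolute value.

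Since $\nu$ is odd and $\int|y|\,d|\nu|\le4^J$, convolution with $\nu$ is a finite sum $\sum_ku_kV^kD$ with
$$u_0=\int y\,d\nu,\qquad|u_k|\le11^J(2\kappa/M_0)^{2k}.$$
On one hand,
$$\Big|\sum_ku_ka_k\Big|=\Big|\frac1N\sum_iW_i\frac{\nu*Q(Y_i)}{Q(Y_i)}\Big|\le C_2L\sigma .$$
On the other hand, $2\kappa/M_0\ge1$, so (6.4) and the bound on $a_k$ give
$$\Big|\sum_ku_ka_k-u_0\Big|\le11^J\sigma\Big[C_3^J(2C_0\kappa)^{2J}+C_0L\sum_{k\ge J}(2C_0\kappa)^{2k}\Big].$$
Fix $\kappa$ so small that the right side is at most $\sigma$ for all $J\ge1$. This proves (6.2).

*Step 3: choice of the noise.* We have $\ln(1/h)\le C\ln(2+1/M)$ and $2J+3>\ln n/(2\ln(1/h))$. So $J\ge K/C\ge1$ when $C_*$ is large. In both constructions below, we apply Lemma 3 with
$$m=\big\lfloor J/(3\ln(1/a))\big\rfloor .$$
Then $\|\nu\|\le2^J$ and $m\le J$. The assumption $K\ge C_*\ln(1/c)$ ensures that $m\ge1$.

For the unimodal assertion, let $a$ be a multiple of $M_0$ in $[\kappa/2,\kappa]$, and take $H=H_m$. Convolutions of symmetric unimodal laws are symmetric unimodal, and $g_\varepsilon*H_m$ gives mass at least $1/2$ to $[-1,1]$. So (6.2) applies and gives $C\sigma\ge\kappa_0m/2\ge K/C'$. This also proves the first assertion when $c>\kappa_0/7$.

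For $c\le\kappa_0/7$, take $a=7c$ and put $r=q*H_m$. Let $b$ be a multiple of $M_0$ in $[\kappa J/(2m),\kappa J/m]$. Define a lattice law $H$ by
$$H(\{jb\})=r(ja)\Big/\sum_{i\in\mathbb Z}r(ia),\qquad j\in\mathbb Z.$$
By unimodality, $r(0)\ge1/4$ and $a\sum_ir(ia)\le1+ar(0)$. Hence $H(\{0\})\ge a/5$, and $g_\varepsilon*H$ gives mass at least $3a/20\ge c$ to $[-1,1]$.

Let $\nu'$ be the image of $\nu$ under $y\mapsto by/a$. It is supported on $M_0\mathbb Z\cap[-\kappa J,\kappa J]$. Restricting the inequality $|\nu*r|\le C_2r$ to $a\mathbb Z$ gives $|\nu'*H|\le C_2H$, and so $|\nu'*Q|\le C_2Q$. Now (6.2) yields
$$C\sigma\ge\frac{\kappa_0mb}{2a}\ge\frac{\kappa_0\kappa J}{28\,c}.$$
Since $J\ge K/C$, the theorem follows. ∎

### 6.5 Proof of Theorem 3

Again take $\gamma=1$.

**Upper bound.** Symmetric noise does not change the phase of a characteristic function modulo $\pi$, a fact used for deconvolution by Delaigle and Hall [2016]. Put $\tilde\chi(t)=n^{-1}\sum_je^{itY_j}$. Its mean is $\varphi m_0$, where $m_0$ is the characteristic function of $f(X)$ and $\varphi$ is the real characteristic function of the average noise law.

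Use the measure $\varrho_{K'}$ with $K'=\lceil\ln n/\ln\ln n\rceil$. The error $E=\|\tilde\chi-\varphi m_0\|_\varrho$ satisfies $\mathbb EE^2\le1/n$.

Among the laws on $[-M,M]$, choose one whose characteristic function $\hat m$ minimizes $\|\operatorname{Im}(\tilde\chi\,\overline{\hat m})\|_\varrho$ up to $1/n$. Let $\hat\theta$ be its mean, and put $F=\operatorname{Im}(m_0\overline{\hat m})$. The criterion is at most $E$ at $m_0$, so
$$\|F\varphi\|_\varrho\le2E+1/n.$$
Moreover, $F(0)=0$ and $F'(0)=\int f\,d\mu-\hat\theta$. On $[-1,1]$, $F$ differs from its Taylor polynomial of degree $K'$ by at most $(2M)^{K'+1}/(K'+1)!=n^{-1+o(1)}$. Proposition 1, applied to that polynomial, gives $\mathbb E|F'(0)|\le CK'/\sqrt n$.

**Lower bound.** We use two priors, as in Lepski, Nemirovski and Spokoiny [1999]. Apply Lemma 3 with $m=\lfloor\ln n/(5\ln\ln n)\rfloor$ and $a=M/m$. Then $\nu$ is supported in $[-M,M]$ and $\|\nu\|\le n^{2/5+o(1)}$. Take the noise density $g=q*H_m$, and put
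$$\pi^\pm=\frac12\delta_0+\frac{|\nu|}{2\|\nu\|}\pm\epsilon\nu,\qquad\epsilon=\frac1{4C_2\sqrt n}.$$
For large $n$ these are probability measures, with means $\pm\epsilon\kappa_0m/2$. We have $\pi^\pm*g\ge g/2$ and $|\pi^+*g-\pi^-*g|\le2C_2\epsilon g$. So the $\chi^2$ divergence between the two convolutions is at most $1/(2n)$, and their $n$-fold products are within total variation $1/2$.

Give $f$ independent cell values of law $\pi^\pm$, and let the number of cells tend to infinity. The law of the data converges in total variation to $(\mu\otimes(\pi^\pm*g))^{\otimes n}$, while $\int f\,d\mu\to\pm\epsilon\kappa_0m/2$ in probability. Le Cam's two-point argument bounds the risk below by a constant times $\epsilon m$. ∎

### 6.6 Proofs of the corollaries

**Corollary 1.** Split the sample into halves by tossing a coin for each consecutive pair. With probability at least $1-2e^{-cn/16}$ over the coins, the noise in both halves belongs to $\mathcal N(\gamma,c/2)$.

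Apply Theorem 1 to the first half, with amplitude $O(\ln n)$. Cut the cube into subcubes $I$ of side $1/\lceil n^{1/(2d)}\rceil$. On $I$, let $\tilde f$ equal $(4/(n|I|))\sum_jZ_j\mathbb I_{X''_j\in I}$, truncated to $[-M,M]$.

By Bernstein's exponential inequality and (3.1), the stochastic error exceeds $n^{-1/8}$ on some subcube with probability at most $Cn\exp(-n^{1/4}/(C\ln^2n))$. The bias is $O(Ln^{-\beta_0/(2d)})$. Hence, for large $n$ and outside this event,
$$\|\tilde f-f\|_\infty\le\gamma n^{-\alpha},\qquad\alpha=\beta_0/(9d).$$

Condition on the first half. Apply Theorem 1 to the responses $Y_i-\tilde f(X_i)$ of the second half, with $\gamma n^{-\alpha}$ in place of $M$. Now $K\le\lceil1/\alpha\rceil$, so the amplitude $A'$ can be taken independent of $n$. Add $\tilde f(X)$ to each output response and round with $A=A'+M$. This maps $B_{f-\tilde f,A'}$ exactly to $B_{f,A}$, so (3.1) gives the result. ∎

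**Corollary 2.** By Corollary 1 and truncation to $[-M,M]$, it suffices to attain the rate with probability $1-O(n^{-2r})$ under $B_{f,A}^{\otimes n/4}$. We use the rule of Kerkyacharian, Lepski and Picard [2001], in the form of Goldenshluger and Lepski [2011].

Let $\hat f_h$ be the linear estimator at $x_0$ built from a bounded, compactly supported product kernel of order $\lceil b\rceil$. Use the dyadic bandwidth vectors $h$ whose window lies in the cube and which satisfy $\prod_jh_j\ge\ln n/n$. With the required probability, for all these $h$,
$$|\hat f_h-\mathbb E\hat f_h|\le S_h:=C\Big(\frac{\ln n}{n\prod_jh_j}\Big)^{1/2}.$$
Taylor's formula, applied one coordinate at a time, bounds both $|\mathbb E\hat f_h-f(x_0)|$ and $|\mathbb E\hat f_{h\vee\eta}-\mathbb E\hat f_\eta|$ by $b_h=CL\sum_jh_j^{\beta_j}$.

Let $\hat h$ minimize
$$\hat R(h)=\max_\eta\big(|\hat f_{h\vee\eta}-\hat f_\eta|-2S_\eta\big)_++2S_h.$$
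Then $|\hat f_{\hat h}-\hat f_h|\le\hat R(h)+\hat R(\hat h)\le2b_h+4S_h$ for every $h$. The error is therefore at most $\min_h(3b_h+5S_h)$, which has the stated order. ∎

## 7 Appendix

### 7.1 Proof of Lemma 1

Let $T_k$ be the average of $u_{j_1}\otimes\dots\otimes u_{j_k}$ over distinct indices. The $u_j$ are centred, so expanding the density of $\mathbb Q$ gives
$$\chi^2=\sum_{k\ge1}\binom Nk\|T_k\|^2.$$
Let $\zeta$ be a standard complex Gaussian vector in the complexified span of the $u_j$, and put $x_j=\langle\zeta,u_j\rangle$. A symmetric tensor $T$ of order $k$ satisfies $\mathbb E|\langle\zeta^{\otimes k},T\rangle|^2=k!\|T\|^2$. Hence
$$\chi^2=\sum_{k=1}^N\frac{\mathbb E|e_k(x)|^2}{k!\binom Nk},$$
where $e_k(x)$ is the coefficient of $z^k$ in $\prod_j(1+zx_j)$.

Put $S_k=\sum_j|x_j|^2+k^{-1}|\sum_jx_j|^2$. Since $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$, Cauchy's estimate on $|z|=r$ gives
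$$|e_k(x)|^2\le r^{-2k}\exp\Big(2r\Big|\sum_jx_j\Big|+r^2\sum_j|x_j|^2\Big)\le r^{-2k}e^{k+r^2S_k}.$$
Taking $r^2=k/S_k$ gives $|e_k(x)|^2\le(e^2S_k/k)^k$. By Minkowski's inequality, $\mathbb ES_k^k\le k!\,N^k(v_0+v_1/k)^k$. It remains to use $\binom Nk\ge(N/k)^k$. ∎

### 7.2 Proof of Lemma 2

Define
$$\|u\|_*=\sup_y\big[(1+|y|)^2|u(y)|+(1+|y|)^3|u'(y)|+|u''(y)|\big].$$
For a signed measure $\nu$ we have
$$\|\nu*u\|_*\le\|u\|_*\int(1+|t|)^3d|\nu|. \tag{7.1}$$

Let $p$ be the Cauchy density of scale $1/4$. It gives mass greater than $0.8$ to $[-1,1]$, and $-p'(y)\asymp\min(y,(1+y)^{-3})$ for $y>0$. If $u$ is even, then $|(u-p)'(y)|\le\|u-p\|_*\min(y,(1+y)^{-3})$ for $y>0$. So there is $\eta_0>0$ with the following property. Every even $u$ with $\|u-p\|_*\le2\eta_0$ lies between $p/2$ and $2p$, decreases on $\mathbb R_+$, and has integral at least $3/4$ over $[-1,1]$.

Let $q=p*\omega$, where $\omega$ is an even Schwartz density with compactly supported Fourier transform. Since
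$$\|q-p\|_*\le\|p'\|_*\int|t|(1+|t|)^3\omega(t)\,dt,$$
we can rescale $\omega$ so that $\|q-p\|_*\le\eta_0$. In particular, $|u|\le C\|u\|_*\,q$ for every $u$.

Let $\zeta$ be a Schwartz function whose Fourier transform equals one on the spectrum of $\omega$. Then $q^{(k)}=(\zeta')^{*k}*q$, and (7.1) gives $\|q^{(k)}\|_*\le C^k\|q\|_*$. This proves assertion 1.

The functions $Vu$ and $Du$ are the convolutions of $-M_0^2u''/2$ and $-u'$ with probability measures on $[-M_0,M_0]$. So, for $M_0\le1$,
$$\|V^kq\|_*+\|V^kDq\|_*\le C(CM_0)^{2k}.$$
For $C_0$ large enough, this gives assertion 2 and also $\|g_\varepsilon-q\|_*\le\eta_0$. The function $g_\varepsilon$ integrates to one because $\int Vu=0$. It is smooth because its spectrum is compact. Finally, $g_\varepsilon-\varepsilon Vg_\varepsilon=q$. ∎

### 7.3 Proof of Lemma 3

Put $T=\kappa_0m$, and let $\nu_0$ have density $\operatorname{sign}(y)/(2T)$ on $[-T,T]$. The nodes $ja$, $|j|\le m$, lie in this interval. Let $L_j$ be their Lagrange polynomials, and put $\nu(\{ja\})=\int L_j\,d\nu_0$. Then $\nu$ is odd, $\int y\,d\nu=\int y\,d\nu_0=T/2$, and
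$$\|\nu\|\le\sum_{|j|\le m}\frac{(2T/a)^{2m}}{(m+j)!\,(m-j)!}=\frac{(4T/a)^{2m}}{(2m)!}\le\Big(\frac{2e\kappa_0}a\Big)^{2m}\le a^{-2m}.$$
The interpolation remainder formula and Lemma 2 give
$$|(\nu-\nu_0)*q(y)|\le\frac{(2TC_0)^{2m+1}}{(2m+1)!}\sup_{|t|\le T}q(y-t)\le C\,2^{-2m}(1+T)^2q(y)\le Cq(y).$$
Since $|\nu_0|\le\pi p_T$, we get $|\nu*q|\le Cq+\pi\,q*p_T$. Convolve this with $H_m$, and use $p_T*p_T\le2p_T$ and $p_T\le3H_m$. ∎

### 7.4 Proof of Lemma 4

Let $k\ge1$. The subset of $[-1,1]$ on which the polynomial is bounded by one is closed and has measure at least $\eta$. It therefore contains points $t_0<\dots<t_k$ with consecutive gaps at least $\eta/k$. The absolute values of the coefficients of the $i$th Lagrange polynomial sum to at most $(2k/\eta)^k/(i!(k-i)!)$. Summing over $i$ gives $(4k/\eta)^k/k!\le(4e/\eta)^k$. ∎
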